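# DEFICIENCY OF THE SAMPLE QUANTILE AT ALMOST EVERY LEVEL FOR ARBITRARY DENSITIES

Claude

*Autonomous unpublished manuscript*

A quantile estimator is constructed which, for every absolutely continuous distribution and almost every level, saves $n^{1-o(1)}$ of $n$ observations over the sample quantile. The comparison is by covering probabilities of symmetric intervals of half-length $t\sigma n^{-1/2}$, with the distribution and the level held fixed. No smoothness or tail condition is imposed.

If $d_n/n$ decreases to zero, one estimator can save the order of $d_n$ observations in this sense, for all $t>0$, if and only if $\sum n^{-1}\log^{-2}(n/d_n)<\infty$. The condition remains necessary if only continuous positive densities on $[0,1]$ are admitted.

*AMS subject classifications.* Primary 62G20; secondary 62G05, 62G30.
*Key words and phrases.* Sample quantile, deficiency, covering probability, superefficiency, rectifiable curve.

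## 1. Introduction and main result.

Suppose that $n$ independent observations are drawn from a distribution $P$ on the real line. Write $F$ for its distribution function (df) and $F_n$ for the empirical df. We call a level $q\in(0,1)$ *regular* if $F$ has a finite positive derivative at $\xi:=F^{-1}(q)=\inf\{x:F(x)\ge q\}$. If $P$ has a Lebesgue density, almost every level is regular. At a regular level the sample quantile $F_n^{-1}(q)$ is asymptotically normal with variance $\sigma^2/n$, where $\sigma^2:=q(1-q)/F'(\xi)^2$.

A competitor $T_n=T_n(q)$ with the same limit law can be ranked against it by the criterion of Falk (1985). For $t>0$ put

$$I_t(n):=[\xi-t\sigma n^{-1/2},\ \xi+t\sigma n^{-1/2}],\tag{1.1}$$

$$i_t(n):=\inf\{m\in\mathbb N:\ P^m\{F_m^{-1}(q)\in I_t(n)\}\ge P^n\{T_n\in I_t(n)\}\}.\tag{1.2}$$

The deficiency $i_t(n)-n$ counts the observations saved by $T_n$.

Reiss (1980) showed that unbounded savings can be had by combining a few order statistics. Falk (1985) treated kernel quantile estimators when $F^{-1}$ has a bounded derivative of order $m+1\ge3$ near $q$. For suitable kernels and bandwidths $\alpha_n=o(n^{-1/(2m+1)})$ he proved that $i_t(n)-n$ grows at least like $n\alpha_n$. Xiang (1995) extended this result. Mean square errors were compared by Falk (1984) and Sheather and Marron (1990). For the estimation of an analytic df, savings of order $n/\log n$ are possible (Golubev and Levit, 1996).

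All these savings are derived from smoothness of the density, which asymptotic normality does not require. One may therefore ask whether the sample quantile is deficient for arbitrary densities, and by how much. We answer both questions for almost all levels. Throughout, $0<d_n<n$ and $d_n/n\downarrow0$. The decisive condition is

$$\sum_{n}\frac1{n\log^2(n/d_n)}<\infty.\tag{1.3}$$

Its sufficiency is our main result, and its necessity is proved in Section 2.

**1.4 THEOREM.** *Assume (1.3). Then there are estimators $T_n(q)$, $0<q<1$, depending only on the sample, on $q$ and on the sequence $(d_n)$, such that for every df $F$ and Lebesgue almost every regular level $q$*

$$\lim_{n\to\infty}\,(i_t(n)-n)/d_n=\infty\qquad\text{for all }t>0.\tag{1.5}$$

**1.6 REMARKS.** (i) If $d_n=n\exp\{-(\log n)^{1/2}(\log\log n)^{\alpha}\}$ for large $n$, then (1.3) holds exactly when $\alpha>1/2$. Thus a single estimator eventually saves more than $n^{1-\varepsilon}$ observations for every $\varepsilon>0$. This exceeds the orders quoted above for any finite number of derivatives.

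(ii) Like Falk's theorem, (1.5) concerns fixed $F$ and $q$. No uniformity is asserted, and $T_n$ is not translation equivariant. For large $n$ it lies between $F_n^{-1}(q-o(n^{-1/2}))$ and $F_n^{-1}(q)$. Hence it has the limit law of the sample quantile at *every* regular level.

(iii) The result is a second order superefficiency on a set of full measure. In regular parametric models, first order superefficiency is confined to null sets (Le Cam, 1953; see also Barron and Hengartner, 1998, and Vovk, 2009). For the difference between fixed and uniform asymptotics in nonparametric problems see Brown, Low and Zhao (1997).

(iv) The estimator inverts the sum of $F_n$ and a small sawtooth function. A rising perturbation reduces variance at the price of bias, as in the second order improvements of Levit (1980) on a bounded interval. The losses occur near the downward jumps, much as those of Hodges' estimator occur near one point. For a rough density the bias enters to first order, so the teeth must rise exponentially, at a rate adapted to the local roughness. A theorem of Jones (1990) on rectifiable curves limits the number of jumps this requires.

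**PROOF OF THEOREM 1.4.** Let $\Phi$ and $\varphi$ be the standard normal df and density. Positive constants $c,C$ may depend on $F$, $q$ and $t$, but not on the sample size.

*Step 1. Reduction to covering probabilities.* Let $q$ be regular and $\kappa_n:=(n/(q(1-q)))^{1/2}$. For $r>0$ put $x_\pm:=\xi\pm r$ and

$$\begin{gathered}t_+:=\kappa_n(F(x_+)-q),\qquad t_-:=\kappa_n(q-F(x_--0)),\\ g_n(r):=P^n\{|T_n-\xi|\le r\}-\Phi(t_+)+\Phi(-t_-).\end{gathered}\tag{1.7}$$

In this section $r=r_n:=t\sigma n^{-1/2}$, so that $t_\pm\to t$. If $B$ is binomial $(m,p)$ with $p$ near $q$, the Berry–Esseen theorem gives, uniformly in $y$,

$$\Pr\{B/m\ge y\}=\Phi(\kappa_m(p-y))+O(m^{-1/2}+|p-q|).\tag{1.8}$$

The events $\{F_m^{-1}(q)\le x\}$ and $\{F_m^{-1}(q)<x\}$ equal $\{F_m(x)\ge q\}$ and $\{F_m(x-0)\ge q\}$, respectively. Hence

$$P^m\{F_m^{-1}(q)\in I_t(n)\}=\Phi\big(t_+\sqrt{m/n}\big)-\Phi\big(-t_-\sqrt{m/n}\big)+O(m^{-1/2}+n^{-1/2}).\tag{1.9}$$

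This has two consequences for arbitrary estimators and $0<\gamma_n\to0$.

(A) If $n^{1/2}\gamma_n\to\infty$ and $g_n(r_n)/\gamma_n\to\infty$, then $(i_t(n)-n)/(n\gamma_n)\to\infty$.

(B) If $\liminf\,(i_t(n)-n)/(n\gamma_n)>0$, then for some $c>0$ we have $g_n(r_n)\ge c\gamma_n-n^{-1/3}$ for all large $n$.

To prove (A), fix $A>0$. For $n/2\le m\le n(1+A\gamma_n)$ the probability (1.9) is at most $\Phi(t_+)-\Phi(-t_-)+O(\gamma_n)$. For $m_0\le m<n/2$, with $m_0$ large, it stays below a constant smaller than $2\Phi(t)-1$. For $m<m_0$ it is at most $m_0P(I_t(n))\to0$. So eventually none of these $m$ qualifies in (1.2). For (B), apply (1.9) to $m=\lfloor n(1+c'\gamma_n)\rfloor$, which is eventually less than $i_t(n)$ if $c'>0$ is small.

*Step 2. The estimator.* For $k\ge1$ let

$$\lambda_k:=\min\{\tfrac16\log(4^k/d_{4^k}),\ k^{2/3}\}.$$

By (1.3) and condensation, $\sum\lambda_k^{-2}<\infty$. Choose $R_k\uparrow\infty$ with $R_1=1$, $R_{k+1}/R_k\in\{1,2\}$ and $R_{k+2}\le2R_k$, growing so slowly that

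$$\sum_kR_k^6\lambda_k^{-2}<\infty.\tag{1.10}$$

Put $h_k:=R_k2^{-k}$ and $M_k:=\lceil e^{\lambda_k}\rceil$. The $h_k$ are powers of two, and each value occurs at most twice. From now on $4^k\le n<4^{k+1}$, and we omit the index $k$. Notice that $R=o(\lambda)$ and $M=n^{o(1)}$.

For a dyadic interval $J=[jh,(j+1)h)$ let $J^*:=[(j-1)h,(j+2)h]$. For a df $G$, let $m_J(G)$ be the difference of its values at the ends of $J^*$. Let $e_J(G)$ be the supremum distance on $J^*$ between $G$ and the affine function agreeing with it at these ends. We measure roughness by

$$\rho_J(G):=h\,e_J(G)/(h+m_J(G))^2 .$$

Since $0\le e_J\le m_J$, differentiation with respect to these two quantities shows that

$$|\rho_J(G)-\rho_J(F)|\le3h^{-1}\operatorname{osc}_{J^*}(G-F),\tag{1.11}$$

where osc denotes supremum minus infimum.

Divide the line into blocks $[iMh,(i+1)Mh)$, $i\in\mathbb Z$. On each block let $\tau(\cdot\,;G)$ be the continuous function which starts at $0$ and has slope

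$$(R^3\rho_J(G)+e^{-\lambda})/h$$

on each dyadic interval $J$ of length $h$. With $\langle\tau\rangle\in[0,\lambda)$ denoting the remainder of $\tau$ modulo $\lambda$, put

$$b(x;G):=\exp\{-3\lambda+\langle\tau(x;G)\rangle\}\in[e^{-3\lambda},e^{-2\lambda}).$$

For $n\ge4$ the estimator is

$$T_n(q):=\inf\{x:\ F_n(x)>0,\ \ F_n(x)+n^{-1/2}b(x;F_n)\ge q\}.\tag{1.12}$$

The infimum may be taken over rational $x$, so $T_n$ is jointly measurable in the sample and $q$. The restriction $F_n(x)>0$ is vacuous once $n^{-1/2}<q$.

The *break points* of $F$ at stage $k$ are the ends of the blocks and the points with $\tau(x;F)\in\lambda\mathbb Z$. A point of $J$ is *free* at stage $k$ if $J^*$ contains no break point.

*Step 3. Almost every point is eventually free.* We use the following theorem of Jones (1990). Let $\Gamma$ be a plane curve of finite length. For a dyadic square $Q$ with side $\ell(Q)$, let $\beta(Q)\ell(Q)$ be the least width of a strip containing $\Gamma\cap3Q$, where $3Q$ is the concentric square with side $3\ell(Q)$. Then $\sum_Q\beta(Q)^2\ell(Q)<\infty$.

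We deduce that for each bounded interval $V$

$$\sum_J|J|\,\rho_J(F)^2<\infty,\tag{1.13}$$

the sum extending over all dyadic intervals of length at most one which meet $V$.

Let $\Gamma$ be the graph of $F$, with its jumps filled in, over a compact interval containing all these $J^*$. It has finite length because $F$ is monotone. Given $J$ of length $h$, choose a dyadic square $Q=Q(J)$ which contains the point $(x,F(x))$ at the left end of $J^*$ and satisfies

$$3h+m_J\le\ell(Q)<2(3h+m_J).$$

The graph of $F$ over $J^*$ lies in $3Q$. The triangle formed by its two ends and any third point of it has diameter at most $\ell(Q)$, and therefore area at most $\beta(Q)\ell(Q)^2$. The supremum of these areas is $3he_J/2$. It follows that $\rho_J\le36\beta(Q)$.

For given $Q$ and $h$, the numbers $3h+m_J$ with $Q(J)=Q$ each exceed $\ell(Q)/2$. By monotonicity of $F$ they add up to at most $18\ell(Q)$, so there are at most 36 of them. Summing over dyadic $h\le\ell(Q)$ gives $\sum_{Q(J)=Q}|J|\le72\ell(Q)$. This proves (1.13).

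A block contains at most $1+\lambda^{-1}\sum_J(R^3\rho_J+e^{-\lambda})$ break points, where $J$ runs through its $M$ intervals. Each break point belongs to at most four $J^*$, and $Mh\to0$. For large $k$, the points of a bounded interval which are not free at stage $k$ thus have measure at most

$$Ce^{-\lambda_k}+CR_k^3\lambda_k^{-1}\Big(\sum_{|J|=h_k}|J|\,\rho_J(F)^2\Big)^{1/2},$$

with $J$ restricted to a slightly larger bounded interval. By (1.10), (1.13) and the Cauchy–Schwarz inequality this is summable in $k$. By the Borel–Cantelli lemma, all points outside a null set are free for all large $k$.

A function maps a null set on which it has a finite derivative onto a null set, and $q=F(\xi)$ at regular levels. Hence $\xi$ is eventually free for almost every regular $q$.

*Step 4. The gain at a free point.* Fix such a $q$ and $t>0$, and let $n$ be large. Let $J$ be the dyadic interval of length $h$ containing $\xi$. Since $R\to\infty$, we have $r_n\le h/4$.

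Let $H$ be the block containing $\xi$, closed and enlarged by $h$ on each side. Differentiability at $\xi$ gives $P(H)\le CMh=n^{-1/2+o(1)}$. If $U_n$ is the uniform empirical df, $(U_n(u)-u)/(1-u)$ is a martingale. Doob's inequality therefore yields $E\operatorname{osc}_H^2(F_n-F)\le CP(H)/n$. So the event

$$\mathcal E:=\{\operatorname{osc}_H(F_n-F)\le n^{-2/3}\}$$

has probability at least $1-n^{-1/7}$.

On $\mathcal E$, (1.11) gives $|\tau(x;F_n)-\tau(x;F)|\le CMR^3n^{-1/6}\le n^{-1/7}$ throughout the block. As $\xi$ is free, $\tau(x;F)$ has distance at least $e^{-\lambda}/2$ from $\lambda\mathbb Z$ for $|x-\xi|\le h/2$. On this interval, $b(\cdot\,;F_n)$ is consequently increasing and within $n^{-1/7}$ of $b(\cdot\,;F)$. Moreover, for $x<\xi-h/2$ we have on $\mathcal E$

$$F_n(x)+n^{-1/2}b(x;F_n)\le F_n(\xi-h/2)+n^{-1/2}\le F_n(x_--0),$$

because $F(x_--0)-F(\xi-h/2)\ge ch$ and $n^{1/2}h\to\infty$. Thus, on $\mathcal E$,

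$$\begin{aligned}F_n(x_+)+n^{-1/2}\{b(x_+;F)-n^{-1/7}\}\ge q\ &\Longrightarrow\ T_n\le x_+,\\ F_n(x_--0)+n^{-1/2}\{b(x_-;F)+n^{-1/7}\}<q\ &\Longrightarrow\ T_n\ge x_-.\end{aligned}$$

Put $b_\pm:=b(x_\pm;F)(q(1-q))^{-1/2}$, so that $b_-\le b_+$. By (1.8),

$$P^n\{T_n\in I_t(n)\}\ge\Phi(t_++b_+)-\Phi(-t_-+b_-)-Cn^{-1/7}.$$

A Taylor expansion now gives

$$\begin{aligned}g_n(r_n)&\ge\varphi(t_+)b_+-\varphi(t_-)b_--b_+^2-Cn^{-1/7}\\&=b_+\{\varphi(t_+)(1-e^{-z})-b_+\}-Cn^{-1/7},\end{aligned}\tag{1.14}$$

where $z:=\tau(x_+;F)-\tau(x_-;F)-(t_+^2-t_-^2)/2$.

At least half of $I_t(n)$ lies in $J$, and $r_n\ge ch/R$. Hence

$$\tau(x_+;F)-\tau(x_-;F)\ge c\,(R^2\rho_J(F)+e^{-\lambda}/R).$$

On the other hand $m_J(F)\le Ch$, so that

$$|t_+-t_-|=\kappa_n|F(x_+)+F(x_--0)-2F(\xi)|\le4\kappa_ne_J(F)\le CR\rho_J(F).$$

Since $R\to\infty$, we obtain $z\ge ce^{-\lambda}/R$. Inserting this and $ce^{-3\lambda}\le b_+\le Ce^{-2\lambda}$ into (1.14), we find for large $n$

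$$g_n(r_n)\ge ce^{-4\lambda}/R-Cn^{-1/7}\ge e^{-5\lambda}.$$

Now (A), applied with $\gamma_n=e^{-6\lambda}\ge d_n/n$, yields (1.5). ∎

A prescribed level, such as the median, may belong to the exceptional set. Under a weak local condition this is avoided by placing the sawtooth at random, once and for all $n$. For $u,v\in[0,1]$, define $T_n^{u,v}$ as in (1.12), but with all intervals and blocks shifted by $v$, and with $\tau$ starting at $u\lambda$ on each block.

**1.15 PROPOSITION.** *Assume (1.3). Let $q$ be regular, and suppose that for some $\alpha>1/2$*

$$F(\xi+x)=q+F'(\xi)x+O\big(|x|\,\big|\log|x|\big|^{-\alpha}\big),\qquad x\to0.$$

*Then $T_n^{u,v}(q)$ satisfies (1.5) for almost all $(u,v)$.*

**PROOF.** Step 4 is unaffected by $u$ and $v$, so it suffices to show that $\xi$ is eventually free. Let $(u,v)$ be uniformly distributed. The probability that $J^*$ contains the end of a block is $O(1/M)$. Otherwise $\tau(\cdot\,;F)$ increases over $J^*$ by $O(R^3k^{-\alpha}+e^{-\lambda})$, since the three intervals concerned have roughness $O(k^{-\alpha})$. Given $v$, it then meets $\lambda\mathbb Z$ with probability $O((R^3k^{-\alpha}+e^{-\lambda})/\lambda)$. Both bounds are summable by (1.10) and the Cauchy–Schwarz inequality, and the Borel–Cantelli lemma applies. ∎

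## 2. Bounds for arbitrary estimators.

We now show that (1.3) cannot be weakened, whatever estimator is used. Estimators may be randomized and are only required to be jointly measurable in the sample and the level.

**2.1 THEOREM.** *Suppose that the series in (1.3) diverges. Then there are a probability space $(\Omega,\mu)$ and dfs $F_\eta$, $\eta\in\Omega$, with continuous positive densities on $[0,1]$, which have the following property. For any estimators $T_n(q)$, for $\mu$-almost all $\eta$ and almost all $q$, the deficiency under $F_\eta$ satisfies*

$$\liminf_{n\to\infty}\,(i_t(n)-n)/d_n\le0$$

*for all $t>0$ outside a set of first category.*

Thus (1.3) is necessary and sufficient for the conclusion of Theorem 1.4. It remains so under the conditions on $F$ in the central limit theorem of Falk (1985). The proof uses that one estimator has to serve a range of $t$, and it does not decide what is possible for a single prescribed $t$.

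We shall link adjacent intervals by the Neyman–Pearson lemma. Chains of adjacent intervals also underlie the minimax fixed size confidence procedures of Zeytinoglu and Mintz (1984). Here the roughness of the density makes any gain grow geometrically along the chain.

**PROOF.** *Step 1. A rough change of scale.* Put $\gamma_n:=d_n/n$ and $p_l:=256^{-l}$, and now let $\lambda_l:=\log(1/\gamma_{256^{4l}})$. Then $\lambda_l\to\infty$ and $\sum\lambda_l^{-2}=\infty$. The series still diverges when restricted to

$$\mathcal L:=\{l:\lambda_l\le l^{2/3}\}.$$

Hence there are $\omega_l$ with

$$\sum_l\omega_l^2<\infty,\qquad\sum_{l\in\mathcal L}\omega_l/\lambda_l=\infty,\qquad\omega_l\ge1/l,\qquad\tfrac12\le\omega_{l+1}/\omega_l\le2.\tag{2.2}$$

Indeed, a nonnegative sequence with the first two properties exists by the converse of the Cauchy–Schwarz inequality. Adding $1/l$ and convolving with $(2^{-|l|})$ produces the other two.

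Let $\delta_i:=2^{-i-3}$, and choose $l_1<l_2<\cdots$ with $\sum_{l\ge l_i}\omega_l^2\le\delta_i^4$. The intervals $[jp_l,(j+1)p_l)\subset[0,1]$ will be called $l$-cells. For $l_i\le l<l_{i+1}$, let $Y_l(x)$ be the mean, over the $l$-cell containing $x$, of

$$\sum_{l_i\le m<l_{i+1}}\omega_m\sin(2\pi\,\cdot/p_m),$$

and put $A_l:=\{x:|Y_m(x)|\le\delta_i\text{ for }l_i\le m\le l\}$. This is a union of $l$-cells. The $Y_l$ of the $i$th group form a martingale. By Doob's inequality, the points missing some $A_l$ of this group have measure at most $\delta_i^2$. So almost every $x$ belongs to $A_l$ for all large $l$.

Define $W$ on $[0,1]$ by $W(0)=0$ and

$$W'(x):=1+\sum_{l\ge l_1}\omega_l1_{A_l}(x)\sin(2\pi x/p_l).$$

The $l$th term has Lipschitz constant $2\pi\omega_l/p_l$ and mean zero on each $l$-cell. Only the sines with $m<l$ contribute to $Y_l$, and their sum oscillates by at most $\omega_l$ on an $l$-cell. Within a group the $A_l$ decrease. Hence every partial sum within the $i$th group is bounded by $\delta_i+2\sup_{l\ge l_i}\omega_l\le3\delta_i$. The series therefore converges uniformly, $W'$ is continuous, $1/2\le W'\le3/2$, and $W(1)=1$.

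If $r\le p_l$ and $[x-r,x+r]\subset A_l$, then for some $|\vartheta|\le1/10$

$$W(x+r)+W(x-r)-2W(x)=\omega_lp_l\Big\{\frac1\pi\cos\frac{2\pi x}{p_l}\Big(1-\cos\frac{2\pi r}{p_l}\Big)+\vartheta\Big\}.\tag{2.3}$$

The main part comes from the $l$th term. A term with $m<l$ contributes at most $2\pi\omega_mp_l^2/p_m$, and one with $m>l$ at most $\omega_mp_m$. By (2.2) these add up to at most $(2\pi+1)\omega_lp_l/127$.

*Step 2. The family $F_\eta$.* Let $D$ run through the dyadic subintervals of $[0,1]$, and put $\chi_D(y):=|D\cap[0,y]|/|D|$. Give $\Omega:=\prod_D[0,|D|^2]$ the product $\mu$ of the uniform distributions and the metric $\sum_D|\eta_D-\eta'_D|$. Let $G_\eta$ be the df on $[0,1]$ whose density is proportional to $\exp\sum_D\eta_D\chi_D$. These densities lie between $e^{-2}$ and $e^2$ and have a common Lipschitz constant. Put $F_\eta:=G_\eta\circ W$.

Fix $q$ and write $\xi(\eta):=F_\eta^{-1}(q)$. For rationals $0<a<a'$ and an integer $n_0\ge l_1$, let $K$ be the set of $\eta$ such that $\xi(\eta)\in A_l$ for all $l\ge n_0$ and, under $F_\eta$,

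$$g_n(sn^{-1/2})\ge\gamma_n/n_0-n^{-1/3}\qquad\text{for all }n\ge n_0,\ s\in[a,a'].\tag{2.4}$$

Since $g_n$ is upper semicontinuous, each inequality defines a closed set of $s$. In particular only rational $s$ matter, so the condition is jointly measurable in $(\eta,q)$.

It suffices to prove that always $\mu(K)=0$. Indeed, for each $\eta$ and almost all $q$, the point $\xi(\eta)$ is eventually in $A_l$. Suppose that in addition the lower limit in the theorem is positive for a set of $t$ of second category. By (B), this set is covered by the closed sets, indexed by $n_0$, on which the inequalities in (2.4) hold with $s=t\sigma$. One of them must contain an interval, so $\eta$ belongs to one of the countably many sets $K$. Fubini's theorem then gives the assertion.

From now on $K\neq\emptyset$ is fixed, and constants depend only on $q,a,a',n_0$. Define

$$K_j:=\{\eta\in\Omega:\operatorname{dist}(\eta,K)\le256^{-2^j}\}.$$

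Let $j$ be large, $h:=2^{-2^j}$ and $|D|=h$. A *$D$-line* is a segment of $\Omega$, of length $h^2$, obtained by fixing all coordinates except $\eta_D$. We consider only those $D$-lines on which $W(\xi(\eta))=G_\eta^{-1}(q)$ takes some value in $D$.

Along such a line we have $\partial G_\eta(y)/\partial\eta_D=\operatorname{Cov}_{G_\eta}(1_{[0,y]},\chi_D)$. So $G_\eta^{-1}(q)$ moves by $O(h^2)$ and stays within distance $h$ of $D$. For $y$ within distance $2h$ of $D$ it follows that

$$\partial G_\eta(y)/\partial\eta_D=-q(1-q)+O(h),\qquad\operatorname{Var}_{G_\eta}\chi_D=q(1-q)+O(h).\tag{2.5}$$

In particular $c\le\partial\xi/\partial\eta_D\le C$.

*Step 3. Gaps.* We claim that for large $j$ and all $l\in\mathcal L$ with $2^j\le l<2^{j+1}$:

(2.6) *Each segment of length $Cp_l\lambda_l/\omega_l$ of such a line contains a segment of length $cp_l$ which is disjoint from $K_{j+4}$.*

Write $p,\lambda,\omega$ without the index $l$, and note that $2^{-l}\le h\le2^{-l/2}$. Put $s_0:=(a+a')/2$, and choose $0<\varepsilon\le1/100$ with $s_0(1\pm4\varepsilon)\in[a,a']$. Let $n:=\lceil(2s_0/p)^2\rceil$. Then $\gamma_n\ge e^{-\lambda}$ for large $l$.

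Let $\Xi$ be the set of values $\xi(\eta)$ with $\eta\in K_{j+4}$ on the line. Put $L:=\lceil C_1\lambda/\omega\rceil$, with $C_1$ to be chosen. As $c\le\partial\xi/\partial\eta_D\le C$, it is enough to refute the assumption that $\Xi$ meets every subinterval of length $\varepsilon p$ of some interval $V$ of length $(2L+6)p$.

Each $\eta\in K_{j+4}$ is within $O(n^{-4})$ of some $\eta'\in K$. Their densities and quantiles differ by $O(n^{-4})$, and their $n$-fold products by $O(n^{-3})$ in total variation. Every $l$-cell contained in $V$ has a point of $\Xi$ in its middle third. It therefore contains some $\xi(\eta')$ with $\eta'\in K$, and so it is contained in $A_l$.

Let $x^*$ be a multiple of $p$ nearest to the centre of $V$. Put

$$z_i:=x^*+(i+\tfrac12)p-p\min\{\varepsilon\max(-i,0),\tfrac12\},\qquad|i|\le L.$$

Start from $y_{-L}:=z_{-L}$. Given $y_{i-1}$, choose $\xi_i\in\Xi$ within $\varepsilon p/2$ of $(y_{i-1}+z_i)/2$, and set $y_i:=2\xi_i-y_{i-1}$. Then $|y_i-z_i|\le\varepsilon p$. The interval $[y_{i-1},y_i]$ has midpoint $\xi_i$ and a half-length $r_i$ with $|2r_i/p-1|\le3\varepsilon$. For $i\ge1$ the point $\xi_i$ is within $\varepsilon p$ of $p\mathbb Z$. For $i\le-i_0$, where $i_0:=\lceil1/(2\varepsilon)\rceil$, it is within $\varepsilon p$ of $p(\mathbb Z+\frac12)$.

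Let $F^{(i)}$ be the df on the line with quantile $\xi_i$, and $P_i$ the law of a sample of size $n$ from it. The numbers

$$t_i^+:=\kappa_n(F^{(i)}(y_i)-q),\qquad t_i^-:=\kappa_n(q-F^{(i)}(y_{i-1}))$$

lie in a fixed compact subset of $(0,\infty)$. Since $G_\eta'$ is Lipschitz, for the corresponding $\eta$

$$t_i^+-t_i^-=\kappa_nG_\eta'(W(\xi_i))\{W(y_i)+W(y_{i-1})-2W(\xi_i)\}+O(p).$$

By (2.3), the braces are at least $\omega p/2$ for $i\ge1$ and at most $-\omega p/2$ for $i\le-i_0$. Also $p=o(\omega)$. The ratios $\theta_i:=\varphi(t_i^-)/\varphi(t_i^+)$ therefore satisfy

$$\theta_i\ge e^{c_1\omega}\quad(i\ge1),\qquad\theta_i\le e^{-c_1\omega}\quad(i\le-i_0),\tag{2.7}$$

with $c_1>0$ independent of $C_1$. Applying (2.4) at the nearby point of $K$, with half-length $r_i-n^{-2}$, we also get

$$P_i\{y_{i-1}<T_n\le y_i\}\ge\Phi(t_i^+)-\Phi(-t_i^-)+e^{-\lambda}/n_0-2n^{-1/3}.\tag{2.8}$$

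Next we compare $P_i$ with $P_{i+1}$. Their coordinates $\eta_D$ differ by a positive number $\Delta$ of order $n^{-1/2}$. By (2.5),

$$d:=t_i^++t_{i+1}^-=\kappa_n\{F^{(i)}(y_i)-F^{(i+1)}(y_i)\}=\Delta(nq(1-q))^{1/2}+O(h).$$

The line is an exponential family in the bounded statistic $\chi_D\circ W$. By (2.5) again, $\Lambda:=\log(dP_{i+1}/dP_i)$ has mean $-d^2/2+O(h)$ under $P_i$, mean $d^2/2+O(h)$ under $P_{i+1}$, and variance $d^2+O(h)$ under both. Put

$$w:=\log\{\varphi(t_{i+1}^-)/\varphi(t_i^+)\}=d\,(t_i^+-t_{i+1}^-)/2.$$

As $n^{-1/2}=O(h)$, the Berry–Esseen theorem yields

$$P_i\{\Lambda\le w\}=\Phi(t_i^+)+O(h),\qquad P_{i+1}\{\Lambda\le w\}=\Phi(-t_{i+1}^-)+O(h).$$

By the Neyman–Pearson lemma, $e^wP_i-P_{i+1}$ is at least as large on $\{\Lambda\le w\}$ as on $\{T_n\le y_i\}$. In terms of the uniformly bounded numbers

$$v_i:=(P_i\{T_n\le y_i\}-\Phi(t_i^+))/\varphi(t_i^+),$$

this says that

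$$P_{i+1}\{T_n\le y_i\}-\Phi(-t_{i+1}^-)\ge\varphi(t_{i+1}^-)v_i-Ch.\tag{2.9}$$

Because $l\in\mathcal L$, we have $h+n^{-1/3}=o(e^{-\lambda})$. Combining (2.8) with (2.9) for the index $i-1$, and using $\varphi\le1$, we arrive at

$$v_i\ge\theta_iv_{i-1}+e^{-\lambda}/(2n_0),\qquad-L+2\le i\le L.\tag{2.10}$$

If $v_0\ge0$, then (2.7) and (2.10) give

$$v_L\ge(2n_0)^{-1}\exp\{-\lambda+c_1\omega(L-1)\}.$$

If $v_0<0$, we read (2.10) backwards. All $v_i$ with $i\le0$ are then negative, and

$$-v_{-L+1}\ge(2n_0)^{-1}\exp\{-\lambda+c_1\omega(L-1-i_0)\}.$$

With $C_1=2/c_1$ both bounds tend to infinity as $l\to\infty$. This contradicts the boundedness of the $v_i$ and proves (2.6).

*Step 4. Counting the gaps.* We may take $c\le1$ in (2.6). Let $E$ be the intersection of $K_{j+4}$ with one of the lines considered, and suppose that $E\ne\emptyset$. For $l$ as in (2.6) we have $p_l\lambda_l/\omega_l\le l^2p_l=o(h^2)$. So the line can be cut into equal segments whose length is between $Cp_l\lambda_l/\omega_l$ and twice this number. At least $|E|\omega_l/(2Cp_l\lambda_l)$ of them meet $E$.

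On each of these segments, the distance to $E$ takes the value $0$ and, by (2.6), a value of at least $cp_l/2$. Having Lipschitz constant one, it lies in $(cp_l/4,cp_l/2)$ on a subset of measure at least $cp_l/4$. The subsets obtained for different $l$ are disjoint, and all lie in $K_j\setminus K_{j+4}$. Hence the line meets $K_j\setminus K_{j+4}$ in measure at least $c'|E|S_j$, where $c'>0$ and

$$S_j:=\sum_{l\in\mathcal L,\ 2^j\le l<2^{j+1}}\omega_l/\lambda_l .$$

Integrate over the remaining coordinates and sum over the intervals $D$ of length $h$. Each $\eta\in\Omega$ lies on a line of the kind considered for at least one and at most four $D$. Thus for all large $j$

$$c'\mu(K)S_j\le4\mu(K_j\setminus K_{j+4}).$$

The right side is summable in $j$ because the $K_j$ decrease, whereas $\sum S_j=\infty$ by (2.2). Therefore $\mu(K)=0$. ∎
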